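# Scale-Invariant Bounds for Least Squares on Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regression model $y_t=\langle\theta^*,x_t\rangle+\eta_t$, where $\eta_t$ is martingale noise and $x_t=\phi(Z_t)\in\mathbb R^d$ are arbitrary features of one trajectory of a Markov chain. The in-sample error of least squares is invariant under invertible linear changes of the features. Known bounds on it nevertheless depend on a scale, a condition number, a mixing time or a density ratio. For general adapted covariates, no non-trivial bound free of such parameters exists once $d\ge2$. We show that reversibility is enough to remove all of them: a) we prove a scale-invariant self-normalized inequality for every adapted design, stated in terms of leverage scores, b) we prove an elliptical potential lemma with no log-determinant for every stationary reversible chain, c) we deduce that least squares has in-sample error $(\log n)^{O(d)}/n$ after $n$ steps, uniformly over all such chains and all feature maps, and d) we show that the exponent must grow linearly in $d$, that every estimator needs $2^{\Omega(d)}$ steps, and that the result is false without reversibility. Forecasting the same data can incur cumulative error $\Omega(\sqrt n)$, so a reduction to online regret cannot give this rate.

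## 1 Introduction

Many procedures in time series analysis, control and reinforcement learning reduce to a regression along a single trajectory:
$$y_t=\langle\theta^*,x_t\rangle+\eta_t,\qquad t=1,\dots,n.\tag{1}$$
The noise $\eta_t$ has mean zero given the past, but it may influence all later covariates. In a typical application, $x_t=\phi(Z_t)$ collects features of the state of a Markov chain and $y_t$ is an observable of the next state. The in-sample squared error of ordinary least squares (OLS) equals $\Gamma_n/n$, where
$$\Gamma_n=S_n^\top V_n^{+}S_n,\qquad S_n=\sum_{t\le n}\eta_tx_t,\qquad V_n=\sum_{t\le n}x_tx_t^\top,$$
and $V^+$ denotes the pseudoinverse.

If the design is independent of the noise, then $\mathbb E\Gamma_n=O(d)$ however ill-conditioned the design is. With feedback, the standard tool bounds a regularized version of $\Gamma_n$ by $\log\det(I+V_n/\lambda)$ [1, 2, 3]. Removing the regularizer requires control of $V_n$ from both sides. This is usually obtained from a small-ball condition, or from mixing together with moment assumptions [4, 5, 6]. Neither is available for general features of a slowly mixing chain. A trajectory trapped in one metastable region can have a Gram matrix unrelated to the stationary one.

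Some assumption is necessary. OLS can be inconsistent for explosive linear systems [7], and for arbitrary adapted covariates a non-trivial scale-invariant bound exists only when $d=1$ [8]. This leaves the following question.

> *For Markov data, can $\Gamma_n$ be bounded non-trivially in terms of $n$ and $d$ alone, with no quantitative assumption on the chain or the features?*

We show that the answer is yes for stationary reversible chains and no for general stationary chains. Reversible chains include random walks on undirected graphs, Metropolis–Hastings chains, random-scan Gibbs samplers, and overdamped Langevin diffusions observed at regular intervals.

**Our Contributions.**

1. For every adapted design, we bound $\Gamma_n$ by an observable, scale-invariant function of the leverage scores (Theorem 1).
2. Along any stationary reversible chain, we show that the widths $(x_t^\top V_t^+x_t)^{1/2}$ sum to $\sqrt n\,(\log n)^{O(d)}$, with no assumption on the features (Theorem 2).
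3. We deduce that $\Gamma_n\le(\log n)^{O(d)}$ with high probability. This gives fast rates for OLS and for generalized linear models (Theorem 3).
4. We show that $\mathbb E\Gamma_n$ can be of order $(\log n)^{2d-4}$, and that the number of steps needed for constant accuracy is $2^{\Theta(d)}$. Without reversibility, $\mathbb E\Gamma_n$ can be of order $n$ when $d=2$ (Theorem 4).

**Related Works.** Lai and Wei [1] bounded $\Gamma_n$ asymptotically by the logarithm of the largest eigenvalue of $V_n$. Finite-sample versions follow from the method of mixtures [2, 3]. Simchowitz et al. [4] obtain fast rates without mixing under a block small-ball condition. They pay the log-determinant of the ratio between an upper and a lower bound on $V_n$. Ziemann and Tu [5] treat general function classes under hypercontractivity, with a burn-in time that depends on mixing. See [6] for a survey.

The closest work is that of Chen, Qian, Rakhlin and Zhivotovskiy [8], which addresses a question of Gaillard et al. [9] about regret that is uniform over $\mathbb R^d$. They prove an $O(\log n)$ bound for $d=1$, rule out non-trivial invariant bounds for $d\ge2$, and recover an invariant bound when the conditional laws of the covariates have bounded density with respect to a fixed measure. Reversible chains obey no uniform density bound of this kind. To our knowledge, no $o(n)$ bound uniform over these chains was known for $d\ge2$. Table 1 gives a comparison.

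Reversibility has replaced mixing in other problems. Aldous and Vazirani [10] used it to study Occam algorithms. Chikina, Frieze and Pegden [11] showed that a stationary state is an $\varepsilon$-outlier on its own trajectory with probability at most $\sqrt{2\varepsilon}$. In particular, a function of the state sets $O(\sqrt n)$ records in expectation. We need a weighted $L^2$ version of this fact for functions of whole blocks of the trajectory. Like [11], we use that the past and the future are conditionally independent copies of each other.

| Paper | Guarantee | Covariates | Also depends on |
|---|---|---|---|
| [3] | $\log\det(I+V_n/\lambda)$, regularized | Adapted | Scale |
| [4] | Fast rate | Block small-ball | Upper and lower Gram bounds |
| [5] | Fast rate after burn-in | Hypercontractive | Mixing, moments |
| [8] | Invariant bound | $d=1$, or bounded densities | Density ratio if $d\ge2$ |
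| **Theorem 3** | $\Gamma_n\le(\log n)^{O(d)}$ | Stationary reversible | Nothing |
| **Theorem 4** | Worst case $\mathbb E\Gamma_n\gtrsim_d(\log n)^{2d-4}$ | Stationary reversible | Nothing |

*Table 1: Bounds for regression with dependent data. The last column lists parameters other than $n$, $d$, the noise level and the confidence level.*

## 2 Problem Statement

Let $(\mathcal F_t)_{t\ge0}$ be a filtration such that $x_t\in\mathbb R^d$ is $\mathcal F_{t-1}$-measurable and $\eta_t\in\mathbb R$ is $\mathcal F_t$-measurable. Our goal is to bound $\Gamma_n$. It is the squared length of the projection of $(\eta_t)_{t\le n}$ onto the column space of the design.

We use the convention $0/0=0$. If $V\succeq0$ and $x$ lies in the range of $V$, then
$$x^\top V^+x=\sup_w\frac{\langle w,x\rangle^2}{w^\top Vw}=\sup_w\big\{2\langle w,x\rangle-w^\top Vw\big\}.\tag{2}$$
This quantity is non-increasing in $V$. Define the *online* and *offline leverage scores*, and their overlap, by
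$$\ell_t=x_t^\top V_t^+x_t,\qquad h_t=x_t^\top V_n^+x_t,\qquad \Lambda_n=\sum_{t\le n}\sqrt{\ell_th_t}.$$
We have $0\le h_t\le\ell_t\le1$. We also write
$$H=\Big(1+\frac{\log n}{d}\Big)^d.$$
Logarithms are natural, $\|\cdot\|_2$ is the $L^2$ norm of a random variable, and $c,C>0$ are universal constants that may change between occurrences. State spaces are standard Borel and all functions are measurable.

### 2.1 Assumptions

**Assumption 1 (Sub-Gaussian Noise).** For all $t$ and all $\lambda\in\mathbb R$, we have $\mathbb E[e^{\lambda\eta_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2\sigma^2/2}$.

**Assumption 2 (Reversible Covariates).** The sequence $(x_t)_{t\le n}$ has the law of $(\phi(Z_t))_{t\le n}$ for some function $\phi$ and some stationary reversible Markov chain $(Z_t)$. We denote the stationary law by $\pi$.

The chain need not be irreducible or observed, and $\phi$ need not have any finite moment. Assumption 2 restricts only the law of the covariates, so they may depend on past noise.

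## 3 Self-Normalization with Leverage Scores

Our first result holds for every adapted design.

**Theorem 1 (Scale-Invariant Self-Normalization).** *Suppose Assumption 1 holds and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\Gamma_n\le4\sigma^2\Lambda_n^2\log(2n/\delta).$$

The right side can be computed from the data, so it gives a confidence ellipsoid for unregularized least squares. For $d=1$ we always have $\Lambda_n=\sum_tx_t^2/\sqrt{V_tV_n}\le2$, which recovers the logarithmic rate of [8]. For exchangeable covariates, $\mathbb E\ell_t\le d/t$ and $\mathbb Eh_t\le d/n$, so $\mathbb E\Lambda_n\le2d$.

Classical proofs pay for $\sum_t\ell_t$, which counts every point that is new relative to its past. A point contributes substantially to $\Lambda_n$ only if it also remains influential after the future has been seen. We prove Theorem 1 in Appendix A.

## 4 Learning from Reversible Chains

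We now bound the leverage scores along a reversible chain.

**Theorem 2 (Elliptical Potential Without a Determinant).** *Suppose Assumption 2 holds. For every non-negative $W\in L^2(\pi)$,*
$$\Big\|\sum_{t\le n}W(Z_t)\sqrt{\ell_t}\Big\|_2\le C^dH^3\sqrt n\,\|W\|_{L^2(\pi)}.$$
*Moreover, for every $\delta\in(0,1)$,*
$$\mathbb P\big(\Lambda_n>C^dH^6\log(2/\delta)\big)\le\delta.$$

Combining the two theorems gives our main result.

**Theorem 3 (Fast Rates Without Mixing).** *Suppose Assumptions 1 and 2 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\Gamma_n\le C^d\sigma^2H^{12}\log^3(2n/\delta).$$
*This controls the error in each of the following models.*

1. *If $y_t=f_t+\eta_t$ for arbitrary $f_t\in\mathbb R$, then any OLS solution $\hat\theta$ satisfies*
$$\frac1n\sum_t(\langle\hat\theta,x_t\rangle-f_t)^2=\min_\theta\frac1n\sum_t(\langle\theta,x_t\rangle-f_t)^2+\frac{\Gamma_n}n.$$
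2. *Let $y_t=\psi(\langle\theta^*,x_t\rangle)+\eta_t$, where $\psi$ is continuous and $\psi(a)-\psi(b)\ge\gamma(a-b)$ for some $\gamma>0$ and all $a\ge b$. Then $\sum_t(\psi(\langle\hat\theta,x_t\rangle)-y_t)x_t=0$ has a solution, and every solution satisfies*
$$\frac1n\sum_t\langle\hat\theta-\theta^*,x_t\rangle^2\le\frac{\Gamma_n}{\gamma^2n}.$$

For fixed $d$, the rate is $\tilde O(1/n)$, as it is for a fixed design. Since $H^{12}\le C^dn^{1/4}$, a trajectory of length $2^{O(d)}$ suffices for any constant accuracy and confidence.

**Remark 1.** Stationarity can be relaxed. If $Z_1$ has density at most $B$ with respect to $\pi$, then the path has density at most $B$ with respect to the stationary path. Applying Theorem 2 with $\delta/B$ shows that Theorem 3 holds with $\log^3(2nB/\delta)$.

Theorem 2 is proved in Appendices B and C, and Theorem 3 in Appendix A.

## 5 Exponential Lower Bounds in the Dimension

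We next show that the form of Theorem 3 is necessary. An *instance* is a model (1) that satisfies Assumption 1 with $\sigma^2=2$, together with Assumption 2.

**Theorem 4 (Lower Bounds).** *Let $d\ge2$ and $n\ge1$.*

1. *There is an instance with*
$$\mathbb E\Gamma_n\ge\max\Big\{c\min(n,2^d),\ c^d\Big(1+\frac{\log n}d\Big)^{2d-4}\Big\}.$$
2. *If $4\le n\le2^{d/2}/4$, then for every estimator $\hat\theta$ there is an instance on which $\frac1n\sum_t\langle\hat\theta-\theta^*,x_t\rangle^2\ge\frac1{16}$ with probability at least $\frac14$.*
3. *For every forecaster $\hat y_t=\hat y_t(x_{\le t},y_{<t})$, there is an instance with $\langle\theta^*,x_t\rangle\sim\mathcal N(0,1)$ for all $t$ and $\sum_t\mathbb E(\hat y_t-\langle\theta^*,x_t\rangle)^2\ge c\sqrt n$.*
4. *If reversibility is dropped from Assumption 2, there is an instance with $d=2$ and $\mathbb E\Gamma_n\ge n/16$.*

Thus, for fixed $d\ge3$, the worst case of $\mathbb E\Gamma_n$ is $(\log n)^{\Theta(d)}$. Our constants in the exponent, 2 and 12, do not match.

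Martingale inequalities are often derived from regret bounds [8, 12]. Part 3 shows that the regret of linear prediction is $\Omega(\sqrt n)$ on reversible chains, even though $\Gamma_n$ is polylogarithmic. The proof of Theorem 4 is in Appendix D.

## 6 Proof Sketch

**Summation by Parts.** We expand each $x_t$ in terms of $x_1,\dots,x_t$ and exchange the order of summation. This gives $S_n=\sum_sc_sx_s$, where $c_s$ is a scalar martingale that starts at time $s$. Its variance is $O(\ell_s)$, and this bound is already known at time $s$. No mixture over scales is therefore needed.

**Records.** When $d=1$, a large $\ell_t$ means that $|x_t|$ is close to a record. Given the present state, the running maximum has a conditional quantile, which is uniformly distributed. Each new record pushes this quantile up. Reversibility implies that changes of state cannot, on average, decrease a suitable convex function of the quantile. Records must therefore be rare.

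**Elimination.** We remove one coordinate at a time by taking Schur complements. A Schur complement over the whole past is not a local function of the chain. We telescope it over dyadic blocks, which produces lower-dimensional problems on the chains of blocks.

**Time Reversal.** The score $h_t$ is at most the online leverage of $x_t$ when the data are read backward. Given $Z_t$, the forward and backward scores are independent. The conditional means of their square roots have $L^2$ norms $\tilde O(t^{-1/2})$ and $\tilde O((n-t+1)^{-1/2})$. The products of these norms have a polylogarithmic sum.

**Hard Instances.** We run a symmetric random walk on triangular matrices whose entries have widely separated scales. Each additional dimension restarts a count of records at every record of the previous dimension, which gains a factor of $\log n$.

## 7 Conclusion

On a stationary reversible chain, least squares attains a fast in-sample rate with no assumption on mixing, moments or conditioning. The price is an exponential dependence on the dimension, which no estimator can avoid. Two questions remain. The first is the exact constant in the exponent of $\log n$. The second is whether a bound polynomial in $d$ holds when the filtration contains the full state of the chain, since our lower bounds use an unobserved component.

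## A Analysis of Least Squares

### A.1 Proof of Theorem 1

We use the martingale $\sum_tV_t^+x_t\eta_t$. It also appears in classical consistency proofs that assume a bounded condition number [13].

For $s\le t$, let $b_{s,t}=x_s^\top V_t^+x_t$, which is $\mathcal F_{t-1}$-measurable. Since $x_t=V_tV_t^+x_t=\sum_{s\le t}b_{s,t}x_s$, we have
$$S_n=\sum_{s\le n}c_sx_s,\qquad c_s=\sum_{t=s}^nb_{s,t}\eta_t.$$
For $t>s$, apply the second formula in (2) to $V_{t-1}$ and $x_s$, with $w=V_t^+x_s$. This gives
$$x_s^\top V_{t-1}^+x_s\ge x_s^\top V_t^+x_s+b_{s,t}^2.$$
Summing over $t$ and adding $b_{s,s}^2=\ell_s^2\le\ell_s$, we obtain $\sum_{t\ge s}b_{s,t}^2\le2\ell_s$.

The coefficients $b_{s,t}/\sqrt{\ell_s}$, for $t\ge s$, are predictable and their squares sum to at most 2. By Assumption 1, $\mathbb E\exp(\lambda c_s/\sqrt{\ell_s})\le\exp(\lambda^2\sigma^2)$ for all $\lambda$. A Chernoff bound and a union bound show that, with probability at least $1-\delta$,
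$$|c_s|\le2\sigma\sqrt{\ell_s\log(2n/\delta)}\quad\text{for all }s\le n.$$
The triangle inequality gives $\sqrt{\Gamma_n}\le\sum_s|c_s|\sqrt{h_s}$, and the theorem follows. ∎

### A.2 Proof of Theorem 3

The bound on $\Gamma_n$ follows from Theorems 1 and 2, each applied with $\delta/2$. For part 1, let $P$ be the projection onto the column space of the design. Then $Py-f=P\eta-(I-P)f$, and the two terms are orthogonal.

For part 2, we use the standard reduction from an increasing link to the self-normalized sum, as in [14, 15]. Let $\bar\psi$ be an antiderivative of $\psi$. The function
$$\theta\mapsto\sum_t\big[\bar\psi(\langle\theta,x_t\rangle)-y_t\langle\theta,x_t\rangle\big]$$
is strongly convex on the range of $V_n$ and constant along its kernel. It therefore has a minimizer, which solves the stated equation. For any solution, take the inner product of the equation with $\Delta=\hat\theta-\theta^*$ to get
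$$\gamma\,\Delta^\top V_n\Delta\le\langle\Delta,S_n\rangle\le\sqrt{\Delta^\top V_n\Delta}\,\sqrt{\Gamma_n}.\qquad∎$$

## B Records of Reversible Chains

**Definition 1 (Marked Chain).** A *marked chain* is a process $Z_0,(Y_1,Z_1),(Y_2,Z_2),\dots$ with two properties. Given the past, $(Y_i,Z_i)$ is drawn from a fixed kernel evaluated at $Z_{i-1}$. The chain $(Z_i)$ is stationary and reversible.

Taking $Y_i=Z_i$ gives a marked chain. Appending independent i.i.d. variables to the marks preserves the definition. So does grouping $m$ consecutive marks into one, because $(Z_{mi})_i$ is reversible.

For a function $W$ of the mark, we write $W_i=W(Y_i)$ and $\|W\|=\|W_1\|_2$. Given a function $f\ge0$ of the mark, let $\rho_i$ be the indicator that $f_i>f_j$ for all $1\le j<i$.

Within this appendix, reversibility enters only through the following lemma, which is proved in Appendix E.1.

**Lemma 1.** *Let $(u,v)$ be an exchangeable pair, and let $y,M,M'$ take values in a finite set of integers. Suppose that*

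1. *$(u,M)$ and $(v,M')$ have the same law,*
2. *$M$ is conditionally independent of $(v,y)$ given $u$, and*
3. *$\mathbb P(M'<\max(M,y))\le\kappa$.*

*Then $q=\mathbb P(M<y\mid u,y)$ satisfies $\mathbb P(q\ge s)\le768\kappa/s^2$ for all $s\in(0,1]$.*

**Lemma 2.** *Suppose $f$ takes finitely many integer values. Let $\tau\ge1$ be a stopping time of the marked chain, and let $g\ge0$ be a function of the mark. Then*
$$\mathbb E\sum_{i\le N}g_i\rho_i\mathbf 1\{\tau<i\}\le C\sqrt{N\log(2N)\,\mathbb P(\tau<N)}\;\|g\|.$$

*Proof.* Let $p=\mathbb P(\tau<N)$, and let $F$ be an integer larger than all values of $f$. For $0\le i\le N$, set $M_i=\max_{j\le i}f_j$ if $\tau\le i<N$, and $M_i=F$ otherwise. Let $I$ be uniform on $\{1,\dots,N\}$ and independent of the chain. We apply Lemma 1 to
$$(u,v,y,M,M')=(Z_{I-1},Z_I,f_I,M_{I-1},M_I).$$
The pair $(u,v)$ is exchangeable by reversibility. Condition 1 holds because $(Z_0,M_0)=(Z_0,F)$ and $(Z_N,M_N)=(Z_N,F)$ have the same law. Given $I$ and the history up to time $I-1$, the law of $(Y_I,Z_I)$ depends only on $u$. Hence $M$ is conditionally independent of $(Y_I,v)$ given $u$, which implies condition 2. Finally, $M_i\ge\max(M_{i-1},f_i)$ unless $i=\tau<N$. So condition 3 holds with $\kappa=p/N$.

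The event $\{M_{i-1}<f_i\}$ equals $\{\tau<i,\ \rho_i=1\}$. The left side of the lemma therefore equals $N\,\mathbb E[g_Iq]$, and $\mathbb Eq\le p$. Splitting the integral at $1/N$ gives
$$\mathbb Eq^2=\int_0^12s\,\mathbb P(q>s)\,ds\le\frac2N\mathbb Eq+1536\,\kappa\log N\le\frac{Cp\log(2N)}N.$$
The claim follows from the Cauchy–Schwarz inequality. ∎

**Lemma 3 (Weighted Records).** *For all functions $f,W\ge0$ of the mark,*
$$\Big\|\sum_{i\le N}\rho_iW_i\Big\|_2\le C\sqrt N\log(2N)\,\|W\|.$$

*Proof.* Assume $\|W\|<\infty$. A strict record of $f$ is a strict record of $\min(\lfloor rf\rfloor,r^2)$ for all large integers $r$. By Fatou's lemma, we may thus assume that $f$ takes finitely many integer values.

Let $U_i=\sum_{j\le i}\rho_jW_j$ and $U=U_N$. Then $\|U\|_2<\infty$ and
$$U^2=\sum_i\rho_iW_i^2+2\int_0^\infty\sum_i\rho_iW_i\mathbf 1\{U_{i-1}>\lambda\}\,d\lambda.$$
In the second term, the indices with $W_i>\lambda$ contribute at most $2\sum_iW_i^2$. Those with $W_i\le\lambda/(2N)$ contribute at most $\int_0^U\lambda\,d\lambda=U^2/2$. For the rest, apply Lemma 2 with $\tau=\min\{i:U_i>\lambda\}$ and $g^\lambda=W\mathbf 1\{\lambda/(2N)<W\le\lambda\}$. We obtain
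$$\tfrac12\|U\|_2^2\le3N\|W\|^2+C\sqrt{N\log(2N)}\int_0^\infty\sqrt{\mathbb P(U>\lambda)}\,\|g^\lambda\|\,d\lambda.$$
By the Cauchy–Schwarz inequality, the integral is at most
$$\Big(\int_0^\infty\lambda\,\mathbb P(U>\lambda)\,d\lambda\Big)^{1/2}\Big(\int_0^\infty\|g^\lambda\|^2\frac{d\lambda}\lambda\Big)^{1/2}=\frac{\|U\|_2}{\sqrt2}\sqrt{\log(2N)}\,\|W\|.$$
Solving the resulting quadratic inequality for $\|U\|_2$ proves the lemma. ∎

**Lemma 4 (One Dimension).** *Let $a,W\ge0$ be functions of the mark, and let $\mu_i=\sqrt{a_i/(a_1+\dots+a_i)}$. Then*
$$\Big\|\sum_{i\le N}\mu_iW_i\Big\|_2\le C\sqrt N\log^{3/2}(2N)\,\|W\|.$$

*Proof.* Append independent standard exponential variables $E_i$ to the marks, and take $f_i=a_i/E_i$. Let $\mathcal G$ be the $\sigma$-field of the original marked chain. If $a_i>0$, then $\mathbb P(\rho_i=1\mid\mathcal G,E_i)=\exp(-E_i(\mu_i^{-2}-1))$. Hence
$$\mathbb E\Big[\frac{\rho_i}{\sqrt{E_i+1/N}}\,\Big|\,\mathcal G\Big]=\int_0^\infty\frac{e^{-x/\mu_i^2}}{\sqrt{x+1/N}}\,dx\ge\frac{e^{-1}\mu_i^2}{\sqrt{\mu_i^2+1/N}}\ge e^{-1}\big(\mu_i-N^{-1/2}\big).$$
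The final lower bound holds trivially if $a_i=0$. With $\tilde W_i=W_i/\sqrt{E_i+1/N}$, we get
$$\sum_i\mu_iW_i\le N^{-1/2}\sum_iW_i+e\,\mathbb E\Big[\sum_i\rho_i\tilde W_i\,\Big|\,\mathcal G\Big].$$
Since $\|\tilde W\|^2\le(1+\log(N+1))\|W\|^2$, the claim follows from Jensen's inequality and Lemma 3. ∎

## C Analysis of the Leverage Scores

### C.1 Eliminating One Coordinate

Let $Q$ assign to each mark a positive semidefinite quadratic form on $\mathbb R^k$. For an index set $J$, write $Q_J=\sum_{i\in J}Q_i$, and set
$$\lambda_i=\sup_w\sqrt{Q_i(w)/Q_{[1,i]}(w)}.$$
Let $K_k(L)$ be the smallest constant such that
$$\Big\|\sum_{i\le2^L}\lambda_iW_i\Big\|_2\le K_k(L)\,2^{L/2}\|W\|$$
for every marked chain, every such $Q$, and every $W\ge0$. Lemma 4 shows that $K_1(L)\le C_0\binom{L+2}2$ for a universal $C_0\ge1$.

**Proposition 1.** *For all $k\ge1$ and $L\ge0$, we have $K_k(L)\le(3C_0)^k\binom{L+3k-1}{3k-1}$.*

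*Proof.* Let $k\ge2$ and write $w=(w_1,w')$. Let $a_i$ be the coefficient of $w_1^2$ in $Q_i$, and let $A_J=\sum_{i\in J}a_i$. Completing the square gives
$$Q_J(w)=A_J\,(w_1-r_J(w'))^2+Q'_J(w'),\qquad Q'_J(w')=\min_{w_1}Q_J(w_1,w').$$
Here $r_J$ is linear, and we take $r_J=0$ if $A_J=0$. The forms $Q'_J$ are non-negative and superadditive over disjoint index sets. For $J\subseteq\tilde J$, evaluating $Q_J\le Q_{\tilde J}$ at $w_1=r_{\tilde J}(w')$ gives
$$A_J\,(r_J-r_{\tilde J})^2\le Q'_{\tilde J}.\tag{3}$$

For $0\le j\le L$, divide $[1,2^L]$ into consecutive blocks $I^j_1,I^j_2,\dots$ of length $2^j$. The form $Q'_{I^j_b}$ on $\mathbb R^{k-1}$ is a fixed function of the $b$-th grouped mark. Let $\lambda^j_b$ be the corresponding scores for this grouped chain.

Fix $i$. Let $b(j)$ be the index of the block of length $2^j$ that contains $i$, and put
$$J_j=I^j_{b(j)}\cap[1,i],\qquad \mu_{i,j}=\sqrt{a_i/A_{J_j}}.$$
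Thus $J_0=\{i\}$ and $J_L=[1,i]$. Take any $w$ with $Q_{[1,i]}(w)=1$. By telescoping and (3),
$$\begin{aligned}\sqrt{Q_i(w)}&\le\sqrt{Q'_{J_0}}+\sqrt{a_i}\sum_{j=1}^L|r_{J_{j-1}}-r_{J_j}|+\sqrt{a_i}\,|w_1-r_{J_L}|\\&\le\sqrt{Q'_{J_0}}+\sum_{j=1}^L\mu_{i,j-1}\sqrt{Q'_{J_j}}+\mu_{i,L},\end{aligned}$$
where $r$ and $Q'$ are evaluated at $w'$.

To bound $x=Q'_{J_j}$, let $X=Q'_{I^j_{b(j)}}$ and $P=\sum_{b<b(j)}Q'_{I^j_b}$. Superadditivity gives $x\le X$ and $P+x\le Q'_{[1,i]}\le1$. Therefore
$$x\le\frac x{P+x}\le\frac X{P+X}\le\big(\lambda^j_{b(j)}\big)^2.$$
Taking the supremum over $w$, we conclude that
$$\lambda_i\le\mu_{i,L}+\lambda^0_i+\sum_{j=1}^L\mu_{i,j-1}\,\lambda^j_{b(j)}.\tag{4}$$

Multiply (4) by $W_i$ and sum over $i$. The $j$-th term becomes $\sum_b\lambda^j_bW^j_b$, where $W^j_b=\sum_{i\in I^j_b}\mu_{i,j-1}W_i$. This weight is a fixed function of the $b$-th grouped mark. It consists of two one-dimensional sums of length $2^{j-1}$, so
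$$\|W^j\|\le\sqrt2\,K_1(j-1)\,2^{j/2}\|W\|.$$
Applying the definition of $K_{k-1}(L-j)$ to each grouped chain yields
$$K_k(L)\le K_1(L)+K_{k-1}(L)+\sqrt2\sum_{j=1}^LK_1(j-1)\,K_{k-1}(L-j).$$

Let $\beta_k(L)=\binom{L+3k-1}{3k-1}$, the coefficient of $z^L$ in $(1-z)^{-3k}$. It is non-decreasing in both arguments, and $\sum_{j=0}^L\beta_1(j)\beta_{k-1}(L-j)=\beta_k(L)$. By induction on $k$,
$$K_k(L)\le\big(C_0+\sqrt2\,C_0(3C_0)^{k-1}\big)\beta_k(L)\le(3C_0)^k\beta_k(L).\qquad∎$$

### C.2 Proof of Theorem 2

Both claims concern only the law of the chain, so we may extend it to all integer times. Let $L=\lceil\log_2n\rceil$ and $K=(3C_0)^d\beta_d(L)$. Then
$$K\le C^d\Big(1+\frac{\log n}d\Big)^{3d-1},\qquad (L+1)K^2\le C^dH^6.\tag{5}$$
With $Y_i=Z_i$ and $Q_i(w)=\langle w,x_i\rangle^2$, formula (2) gives $\lambda_i=\sqrt{\ell_i}$. The first claim now follows from Proposition 1.

For the second claim, we expand the moments in the manner of Khas'minskii [16]. For $s\le t$, let $V_{s,t}=\sum_{i=s}^tx_ix_i^\top$ and
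$$\alpha(s,t)=\sqrt{x_t^\top V_{s,t}^+x_t},\qquad\bar\alpha(s,t)=\sqrt{x_s^\top V_{s,t}^+x_s}.$$
By (2), $\alpha(s,t)$ does not increase when $s$ decreases, and $\bar\alpha(s,t)$ does not increase when $t$ increases. Also $\Lambda_n\le\sum_s\alpha(1,s)\bar\alpha(s,n)$.

Define positivity-preserving operators on $L^2(\pi)$ by
$$R_mg(z)=\mathbb E[\alpha(0,m)g(Z_m)\mid Z_0=z],$$
$$D_mg(z)=\mathbb E[\bar\alpha(0,m)\alpha(0,m)g(Z_m)\mid Z_0=z].$$
Reversing the path exchanges $\alpha$ and $\bar\alpha$. Hence $R_m^*g(z)=\mathbb E[\bar\alpha(0,m)g(Z_m)\mid Z_0=z]$. By Proposition 1 and Jensen's inequality, $T_j=\sum_{0\le m<2^j}R_m$ satisfies $\|T_j\|\le K2^{j/2}$ for $j\le L$. We need two consequences of this.

First, $q_m=R_m^*1$ is pointwise non-increasing in $m$. Therefore
$$\|q_{2^j-1}\|_{L^2(\pi)}\le2^{-j}\|T_j^*1\|_{L^2(\pi)}\le K2^{-j/2}.\tag{6}$$

Second, for $0\le a\le m$ we have $\bar\alpha(0,m)\alpha(0,m)\le\bar\alpha(0,a)\alpha(a,m)$. By the Markov property, $D_mg\le R_a^*R_{m-a}g$ for every $g\ge0$. Averaging over $a$ and summing over $m$ gives
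$$\sum_{m:\ 2^{j-1}<m+1\le2^j}D_mg\le2^{1-j}\,T_j^*T_jg.$$
Summing over $0\le j\le L$, we find that $D=\sum_{0\le m<n}D_m$ satisfies
$$\|D\|\le2(L+1)K^2.\tag{7}$$

Now let $p\ge1$ be an integer. Ordering the indices and using monotonicity,
$$\Lambda_n^p\le p!\sum_{s_1\le\dots\le s_p}\alpha(1,s_1)\Big[\prod_{i<p}\bar\alpha(s_i,s_{i+1})\,\alpha(s_i,s_{i+1})\Big]\bar\alpha(s_p,n).$$
Put $a=s_1-1$, $b=n-s_p$ and $m_i=s_{i+1}-s_i$. By the Markov property, the summand has expectation $\langle q_a,D_{m_1}\cdots D_{m_{p-1}}q_b\rangle_\pi$.

Once the gaps $m_i$ are fixed, so is $a+b$. Hence at most $\min(2^i,2^j)$ pairs $(a,b)$ satisfy $a+1\in[2^i,2^{i+1})$ and $b+1\in[2^j,2^{j+1})$. For these pairs, $q_a\le q_{2^i-1}$ and $q_b\le q_{2^j-1}$. Summing over the gaps and using (6) and (7),
$$\begin{aligned}\mathbb E\Lambda_n^p&\le p!\sum_{i,j=0}^L\min(2^i,2^j)\,\langle q_{2^i-1},D^{p-1}q_{2^j-1}\rangle_\pi\\&\le p!\,\|D\|^{p-1}K^2\sum_{i,j=0}^L2^{-|i-j|/2}\le p!\,\big(6(L+1)K^2\big)^p.\end{aligned}$$
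Thus $\mathbb E\exp\big(\Lambda_n/(12(L+1)K^2)\big)\le2$. Markov's inequality and (5) complete the proof. ∎

## D Lower Bounds for Reversible Covariates

Let $k=d-1$. Let $\Pi=B_1\cdots B_k$, where the $B_j$ are independent $\mathrm{Beta}(\frac12,\frac12)$ variables. Define
$$p_t=\mathbb E(1-\Pi)^{t-1},\qquad m=\sum_{t\le n}p_t\ge1.$$
The following lemma is proved in Appendix E.2.

**Lemma 5.** *For every $\varepsilon>0$, there is a process $X_1,\dots,X_n\in\mathbb R^k$ satisfying Assumption 2 whose online leverage scores $\ell^X_t$ obey $\mathbb P(\ell^X_t\ge1-\varepsilon)\ge p_t-\varepsilon$ for all $t\le n$.*

**Lemma 6.** *We have $m^2/n\ge c\min(n,2^d)$ and $m^2/n\ge c^d(1+\frac{\log n}d)^{2d-4}$.*

*Proof.* If $\Pi\le1/n$, then $\sum_{t\le n}(1-\Pi)^{t-1}\ge n/2$. So $m\ge\frac n2\mathbb P(\Pi\le1/n)$. The density of $B_j$ is at least $2/\pi$ times $1/(2\sqrt b)$, which is the density of $e^{-2E}$ for a standard exponential $E$.

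By Markov's inequality, $B_2\cdots B_k\le2^{2-k}$ with probability at least $\frac12$. Hence
$$\mathbb P(\Pi\le1/n)\ge\tfrac1\pi\min\big(1,\sqrt{2^{k-2}/n}\big),$$
which proves the first bound. Comparing all $k$ densities and using the tail of the Gamma distribution gives
$$\mathbb P(\Pi\le1/n)\ge\Big(\frac2\pi\Big)^k\frac1{\sqrt n}\sum_{r<k}\frac{(\frac12\log n)^r}{r!}\ge\Big(\frac2\pi\Big)^k\frac1{\sqrt n}\Big(1+\frac{\log n}{2k}\Big)^{k-1}.$$
This proves the second bound. ∎

### D.1 Proof of Theorem 4

Take $(X_t)$ from Lemma 5. Let $\theta\sim\mathcal N(0,\nu I_k)$ and $\xi_t,\zeta_t\sim\mathcal N(0,1)$ be independent of each other and of $(X_t)$. Set
$$z_t=\langle\theta,X_t\rangle+\xi_t,\qquad x_t=(X_t,z_t)\in\mathbb R^d,\qquad y_t=\xi_t+\zeta_t.$$
The process $(x_t)$ satisfies Assumption 2. Indeed, we add to the state the constant coordinate $\theta$ and the independently refreshed coordinate $\xi_t$, and a product of reversible kernels is reversible. Note that $\langle(-\theta,1),x_t\rangle=\xi_t$.

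Let $\mathcal F_{t-1}=\sigma(x_{\le t},y_{<t})$. For $s<t$, the variables $z_s$ and $z_s-y_s$ measure $\langle\theta,X_s\rangle$ with independent standard Gaussian errors. At time $t$, only $z_t$ is available. So, given $\mathcal F_{t-1}$, the variable $\xi_t=z_t-\langle\theta,X_t\rangle$ is Gaussian. Call its conditional mean $\hat\xi_t$. Its conditional variance is
$$v_t=X_t^\top\Big(\nu^{-1}I+2\sum_{s<t}X_sX_s^\top+X_tX_t^\top\Big)^{-1}X_t\le1.$$
By (2), $v_t$ increases to $\ell^X_t/(2-\ell^X_t)$ as $\nu\to\infty$. Choosing $\varepsilon$ small in Lemma 5 and then $\nu$ large, we can ensure that
$$\mathbb Ev_t\ge p_t-\frac1{16n}\quad\text{for all }t\le n,\qquad\text{and hence}\qquad\sum_t\mathbb Ev_t\ge\frac m2.\tag{8}$$

Let $\eta_t=y_t-\hat\xi_t$, which is $\mathcal N(0,1+v_t)$ given $\mathcal F_{t-1}$. We use two kinds of instance.

- The *null instance* has $\theta^*=0$, covariates $x_t$ and responses $\eta_t$.
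- For each value of $\theta$, the *planted instance* conditions on that value. It has $\theta^*=(-\theta,1)$, responses $y_t$ and noise $\zeta_t$.

**Part 1.** The vector $(\xi_t)$ lies in the column space of the design. In the null instance, this gives $\sum_t\eta_t\xi_t\le\sqrt{\Gamma_n\sum_t\xi_t^2}$. Also $\mathbb E[\eta_t\xi_t]=\mathbb Ev_t$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Gamma_n\ge\frac1n\Big(\sum_t\mathbb Ev_t\Big)^2.\tag{9}$$
Now apply (8) and Lemma 6.

**Part 2.** Condition on $(X_t)_t$, $\theta$ and $(\xi_t)_t$. The $y_t$ are then independent $\mathcal N(\xi_t,1)$ variables. Given also $\eta_{<t}$, which determines $y_{<t}$, the variable $\eta_t$ is $\mathcal N(\xi_t-\hat\xi_t,1)$.

Let $P_0$ be the law of the data in the null instance, and let $P_1$ be its law in the planted instance, averaged over $\theta$. We have $\mathbb E\hat\xi_t^2=1-\mathbb Ev_t$ and $1-p_t\le(t-1)2^{-k}$. By the chain rule, data processing and (8),
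$$\mathsf{KL}(P_0\,\|\,P_1)\le\frac12\sum_t\mathbb E\hat\xi_t^2\le\frac{n^22^{-d}}2+\frac1{32}\le\frac1{16}.$$
Pinsker's inequality gives $\mathsf{TV}(P_0,P_1)\le0.18$.

Let $\hat f=(\langle\hat\theta,x_t\rangle)_{t\le n}$ and $\mathcal E=\{\|\hat f\|\ge\sqrt n/4\}$. If $P_0(\mathcal E)\ge\frac14$, the null instance proves the claim. Otherwise $P_1(\mathcal E)\le0.43$. For $n\ge4$, a Chernoff bound gives
$$\mathbb P(\|\xi\|\le\sqrt n/2)\le(e^{3/4}/4)^{n/2}\le0.29.$$
So $\|\hat f-\xi\|\ge\sqrt n/4$ with probability at least $0.28$ in the averaged planted instance. The claim then holds for some fixed $\theta$.

**Part 3.** Averaged over $\theta$, every forecaster has $\mathbb E(\hat y_t-\xi_t)^2\ge\mathbb Ev_t$. By (8) and Lemma 6, some planted instance has cumulative error at least $m/2\ge c\sqrt n$.

**Part 4.** Take $k=1$. Replace the process of Lemma 5 by $X_t=2^{Z_t}$, where $Z_1$ is uniform on $\{0,\dots,2n-1\}$ and $Z_{t+1}=Z_t+1\bmod 2n$. This chain is stationary. With probability at least $\frac12$ it does not wrap around by time $n$, and then $\ell^X_t\ge\frac34$ for all $t\le n$. Thus $\mathbb Ev_t\ge\frac14$ for large $\nu$. The derivation of (9) did not use reversibility, so $\mathbb E\Gamma_n\ge n/16$. ∎

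## E Proofs of Technical Lemmas

### E.1 Proof of Lemma 1

Let $\zeta,\alpha,\beta$ be uniform on $(0,1)$ and independent of each other and of everything else. Let $F_z$ be the conditional distribution function of $M+\zeta$ given $u=z$. It is continuous, so its quantile function $G_z(p)=\inf\{x:F_z(x)\ge p\}$ is strictly increasing on $(0,1]$. Since $M$ and $y$ are integers, $q=F_u(y)$.

Define
$$\omega(p)=\min(p/s,1),\qquad\Psi_z(x)=\int_0^1\omega(p)\,\mathbf 1\{G_z(p)<x\}\,dp.$$
The function $\Psi_z$ is non-decreasing and takes values in $[0,1]$. By condition 3,
$$\mathbb E\Psi_v(\max(M+\zeta,y))-\mathbb E\Psi_v(M'+\zeta)\le\kappa.\tag{10}$$
By condition 1, the second expectation equals
$$\mathbb E\Psi_u(G_u(\alpha))=\mathbb E[\omega(\beta)\mathbf 1\{\beta<\alpha\}]=\tfrac12\mathbb E\,\omega(\min(\alpha,\beta)).$$
Put $a=G_u(\alpha)$ and $b=G_v(\beta)$, so that $a\ne b$ almost surely. By condition 2, the first expectation in (10) equals
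$$\mathbb E[\omega(\beta)\mathbf 1\{b<a\}]+\mathbb E[\omega(\beta)\mathbf 1\{a<b<y\}].$$
Since $(u,v)$ is exchangeable,
$$\begin{aligned}\mathbb E[\omega(\beta)\mathbf 1\{b<a\}]&=\tfrac12\mathbb E\big[\omega(\beta)\mathbf 1\{b<a\}+\omega(\alpha)\mathbf 1\{a<b\}\big]\\&=\tfrac12\mathbb E\,\omega(\min(\alpha,\beta))+\tfrac12\mathbb E\big[|\omega(\alpha)-\omega(\beta)|\,\mathbf 1\{(a-b)(\alpha-\beta)<0\}\big].\end{aligned}$$
Substituting into (10) gives
$$\mathbb E\Big[\omega(\beta)\mathbf 1\{a<b<y\}+\tfrac12|\omega(\alpha)-\omega(\beta)|\,\mathbf 1\{(a-b)(\alpha-\beta)<0\}\Big]\le\kappa.\tag{11}$$

Fix $(u,v,y)$ with $q\ge s$, and let $r=s/4$. Then $G_u(4r)\le y$. We bound the integral of the bracket in (11) over $(\alpha,\beta)$ in three cases.

1. Suppose $G_v(2r)\le G_u(r)$. Then $b<a$ whenever $r<\alpha<\beta<2r$. The second term contributes at least $r^3/(12s)=r^2/48$.
2. Suppose $G_u(4r)\le G_v(3r)$. Then $a<b$ whenever $3r<\beta<\alpha<4r$. The second term again contributes at least $r^2/48$.
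3. Otherwise, $a<b<y$ whenever $\alpha<r$ and $2r<\beta<3r$. The first term contributes at least $r^2/2$.

In each case the integral is at least $s^2/768$. So (11) gives $\mathbb P(q\ge s)\le768\kappa/s^2$. ∎

### E.2 Proof of Lemma 5

**An unrestricted chain.** Let $\mathbb G$ be the group of upper triangular $k\times k$ matrices with unit diagonal. Lebesgue measure on the entries above the diagonal is invariant under right multiplication. Fix a large number $M$, and let $\kappa_j=M^{k+1-j}$.

The state is $(U_t,g_t)\in\mathbb R^k\times\mathbb G$. In one step, $U$ takes two independent $\mathcal N(0,I_k)$ increments, from $U_{t-1}$ to $U_{t-1/2}$ and then to $U_t$. We draw a uniform sign $\chi_t$ and set
$$g_t=g_{t-1}\exp\Big(\chi_t\sum_{j<k}e^{\kappa_jU_{t-1/2,j}}E_{j,j+1}\Big),$$
where the $E_{j,j+1}$ are matrix units. The reverse step uses the same midpoint and the opposite sign. Hence the kernel is reversible with respect to Lebesgue measure. Let $X_t$ be the last column of $g_t$, multiplied by $e^{\kappa_kU_{t,k}}$.

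**Nested maxima.** Put $u_j(r)=U_{r-1/2,j}-U_{0,j}$ for $j<k$, and $u_k(r)=U_{r,k}-U_{0,k}$. For $r\ge1$, these are $k$ independent Gaussian random walks. Let $w$ be the first row of $g_0^{-1}$, multiplied by $\exp(-\sum_j\kappa_jU_{0,j})$. Expanding the product of exponentials gives
$$\langle w,X_s\rangle=\sum_{1\le r_1\le\dots\le r_k=s}c(r)\exp\Big(\sum_{j\le k}\kappa_ju_j(r_j)\Big).\tag{12}$$
Here $c(r)$ is $\prod_{j<k}\chi_{r_j}$ divided by the factorials of the multiplicities in $(r_1,\dots,r_{k-1})$. In particular, $1/k!\le|c(r)|\le1$.

Fix $t$ and let $T_0=1$. Let $T_j$ be the almost surely unique maximizer of $u_j$ on $[T_{j-1},t]$. Among all tuples $r_1\le\dots\le r_k\le t$, the tuple $(T_1,\dots,T_k)$ maximizes $(u_1(r_1),\dots,u_k(r_k))$ lexicographically. As $M\to\infty$, the ratio of every other term in (12), over all $s\le t$, to the term of this tuple tends to zero. On the event $\{T_k=t\}$, formula (2) therefore gives
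$$\ell^X_t\ge\frac{\langle w,X_t\rangle^2}{\sum_{s\le t}\langle w,X_s\rangle^2}\longrightarrow1\quad\text{almost surely.}$$
By (12), this ratio does not depend on the initial state.

**The probability of the event.** We use Sparre Andersen's theorem [17, Section XII.8]. A walk with $a$ i.i.d. symmetric continuous increments attains its maximum at step $i\in\{0,\dots,a\}$ with probability
$$4^{-a}\binom{2i}i\binom{2a-2i}{a-i}=\mathbb E\Big[\binom aiB_1^i(1-B_1)^{a-i}\Big].$$
This law is symmetric under $i\mapsto a-i$. Given the earlier walks, $t-T_j$ therefore has the law of a $\mathrm{Binomial}(t-T_{j-1},B_j)$ variable. Iterating, $t-T_k$ has the law of $\mathrm{Binomial}(t-1,\Pi)$, so $\mathbb P(T_k=t)=p_t$. We can thus fix $M$ such that $\mathbb P(\ell^X_t\ge1-\varepsilon)\ge p_t-\varepsilon/2$ for every $t\le n$ and every initial state.

**A stationary version.** Consider the bounded region
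$$\mathcal D=[-R_1,R_1]^k\times\{g\in\mathbb G:\ |g_{ij}|\le R_2^{\,j-i}\text{ for }i<j\}.$$
Start uniformly on $\mathcal D$, and stay in place whenever a step would leave $\mathcal D$. The resulting chain is stationary and reversible. It agrees with the unrestricted chain until the latter leaves $\mathcal D$.

Choose $R_1$ so that $U_1,\dots,U_n$ stay in their cube with probability at least $1-\varepsilon/6$. The matrices $g_0^{-1}g_t$ of the unrestricted chain are independent of $g_0$, and their law does not depend on $R_2$. Choose $A$ so that, with probability at least $1-\varepsilon/6$, all their entries for $t\le n$ are at most $A$ in absolute value. On that event, for $R_2\ge1$ and $i<j$,
$$|(g_t-g_0)_{ij}|\le kA\,R_2^{\,j-i-1}.$$
The entry $(g_0)_{ij}$ is uniform on an interval of length $2R_2^{\,j-i}$. For large $R_2$, the probability that some entry starts this close to an endpoint is at most $\varepsilon/6$. The two chains then agree up to time $n$ with probability at least $1-\varepsilon/2$, which proves the lemma. ∎
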